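# Safe Bernoulli abstractions of Markov packet loss channels: exact characterization and undecidability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wireless control loops are often designed on a Bernoulli model of a channel that has memory. Call a loss probability $q$ *safe* for a Markov channel if every linear plant that is mean square stabilizable under independent losses of probability $q$ is also stabilizable over that channel, with one time-step delayed mode observations. Plants may have any order and any number of inputs, and all inputs travel in one packet. For every ergodic finite-state channel we characterize the safe probabilities by a determinant formula. We then prove that no algorithm evaluates this formula to arbitrary prescribed accuracy. For each fixed rational $q\in(0,1)$, safety of $q$ is undecidable, even for rational channels whose conditional loss probabilities all lie arbitrarily close to $q$. Undecidability persists for mode-independent controllers and for instantaneous mode observations. The proof is a reduction from $\mathrm{MIP}^*=\mathrm{RE}$, in which the number of channel states and the plant dimensions are unbounded.

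## I. INTRODUCTION

The designer of a wireless networked control system would like to describe the link by one number, computed once and valid for every plant. When packets are lost independently, the loss probability is such a number. Fading and interference, however, correlate the losses.

For Bernoulli losses, stabilizability is governed by a critical probability, which for single-input plants is a function of the unstable eigenvalues [1], [2]. Finite-state Markov channels lead to Markov jump linear systems [3] whose mode is observed one step late [4]. Zacchia Lun and D'Innocenzo [5] gave necessary and sufficient stabilizability conditions for such systems and warned that a Bernoulli model with the mean packet error rate can mislead. Their conditions, like the later ones in [6], examine one plant at a time. Channel figures that serve many plants are known in special cases. Scalar plants admit spectral radius conditions [7]. For two-state chains, a sufficient condition compares the worst conditional loss probability with the Bernoulli critical value, and can be conservative [8, Theorem 13]. This leaves the question behind [5]: *which Bernoulli channel may replace a given Markov channel?*

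We answer it in two parts. Theorem 1 gives the exact threshold $q^+$ from which a Bernoulli model is safe for all plants, and the exact threshold $q^-$ up to which it is optimistic for all plants. The only assumption on the finite-state channel is ergodicity. Theorem 2, the main result, shows that $q^+$ is not a computable function of the channel. In particular, no effective hierarchy of sufficient conditions converges to $q^+$ for all channels, although stabilizability of each individual plant is decidable.

The closest impossibility results concern coding. They include the Shannon capacity of finite-state channels [9], [10], stabilization through zero-error capacity [11], and recent uses of nonlocal games for quantum and Gaussian network capacities [12], [13]. Our channels only erase packets, their state is observed, and it does not depend on the input. The difficulty comes from the second moments of the plant. A Lyapunov matrix can be read as an entangled state of two copies of the plant, and correlations between losses can encode the payoffs of a game played on that state. This brings the theorem $\mathrm{MIP}^*=\mathrm{RE}$ [14] to bear on stabilizability.

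**Notation and preliminaries.** Matrices are real, an apostrophe denotes transposition, and all projections are orthogonal. We write $\|x\|_X^2=x'Xx$ and $[X,Y]=XY-YX$. The Frobenius norm is $\|\cdot\|_F$, the pseudoinverse is $(\cdot)^\dagger$, and $\succeq$ is the semidefinite order. Throughout, $\bar q=1-q$.

## II. COMMUNICATION CHANNEL MODEL

**Markov channels.** A channel $\mathcal C$ consists of an irreducible aperiodic Markov chain $(\theta_k)_{k\ge0}$ on $\{1,\dots,N\}$ and numbers $\hat\nu_i\in[0,1]$. Given the chain, the delivery indicators $\nu_k\in\{0,1\}$ are independent, and $\nu_k=1$ with probability $\hat\nu_{\theta_k}$. The chain starts from its stationary law $(\mathbf p_i)$. The channel is *rational* if its transition probabilities and the $\hat\nu_i$ are rational. The plant is

$$x_{k+1}=Ax_k+\nu_kBu_k,\qquad k\ge1. \tag{1}$$

Gaussian process noise is omitted, since it does not affect mean square stability [5, Proposition 3 and Theorem 1]. An input is *causal* if $u_k$ is a function of $\mathcal G_k=(\theta_0,\theta_1,\nu_1,\dots,\theta_{k-1},\nu_{k-1})$ and of the initial state $x_1$.

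*Definition 1:* The pair $(A,B)$ is *mean square stabilizable* over $\mathcal C$ if some feedback $u_k=K_{\theta_{k-1}}x_k$ gives $\mathbb E\|x_k\|^2\to0$ for every $x_1$. The set of such pairs, of all sizes, is $\mathcal S(\mathcal C)$.

Instantaneous mode observation is included in this model: replace $\theta_k$ by $(\theta_k,\nu_k,\theta_{k+1})$, keeping the triples of positive probability.

**Bernoulli abstractions.** For $q\in(0,1]$, let $\mathcal S(q)$ be the set of stabilizable pairs for the one-state channel with loss probability $q$.

*Definition 2:* The probability $q$ is *safe* for $\mathcal C$ if $\mathcal S(q)\subseteq\mathcal S(\mathcal C)$. It is *optimistic* for $\mathcal C$ if $\mathcal S(\mathcal C)\subseteq\mathcal S(q)$.

## III. OPTIMAL CONTROL SCHEMES

**Control with Bernoulli dropouts.** If $(A,B)\in\mathcal S(q)$, minimizing the Lyapunov inequality over the gain shows that some $Y\succ0$ satisfies the modified Riccati inequality [1]

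$$A'\big(Y-\bar q\,YB(B'YB)^\dagger B'Y\big)A\prec Y. \tag{2}$$

The associated mode-independent gain is

$$K=-(B'YB)^\dagger B'YA. \tag{3}$$

**Finite-horizon control over a Markov channel.** A *schedule* is a finite sequence $\mathbf V=(V_1,\dots,V_T)$ of subspaces of some $\mathbb R^d$. Its size is $|\mathbf V|=\sum_k\dim V_k$. For $X\succeq0$ define

$$x'\mathcal R_{\mathbf V}(X)x=\min\ \mathbb E\Big\|x+\sum_{k=1}^T\nu_kv_k\Big\|_X^2, \tag{4}$$

where the minimum is over causal $v_k\in V_k$. This is a finite-dimensional least squares problem, so its value is quadratic in $x$ and it has a minimizer linear in $x$.

The map $\mathcal R_{\mathbf V}$ is monotone and positively homogeneous, hence continuous on positive definite matrices. As a minimum of linear functions of $X$, (4) is upper semicontinuous on $X\succeq0$. For any matrix $L$ with $d$ columns, the definition gives

$$\mathcal R_{\mathbf V}(L'XL)=L'\,\mathcal R_{L\mathbf V}(X)\,L, \tag{5}$$

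where $L\mathbf V=(LV_1,\dots,LV_T)$. Set

$$\Delta_{\mathcal C}(\mathbf V)=\det\mathcal R_{\mathbf V}(I).$$

For a Bernoulli channel, dynamic programming gives $\mathcal R_{\mathbf V}=\mathcal R_{V_1}\circ\dots\circ\mathcal R_{V_T}$. Also $\mathcal R_V(I)=I-\bar qE$, where $E$ is the projection onto $V$. By (5), each step multiplies the determinant by $q^{\dim V_k}$. Thus

$$\Delta_q(\mathbf V)=q^{|\mathbf V|}. \tag{6}$$

## IV. STABILIZABILITY ANALYSIS

For a matrix $\Phi\in\mathbb R^{d\times d}$ and a schedule $\mathbf V$ in $\mathbb R^d$, put $\Psi(X)=\Phi'\mathcal R_{\mathbf V}(X)\Phi$ and

$$\lambda_{\mathcal C}(\Phi,\mathbf V)=\inf\{\lambda:\ \Psi(X)\preceq\lambda X\text{ for some }X\succ0\}.$$

Running (1) for $T$ steps corresponds to $\Phi=A^T$ and to the schedule $\mathbf V^T$ with $V_k=A^{T-k}\operatorname{im}B$.

*Proposition 1:* The following are equivalent:

- (a) $(A,B)\in\mathcal S(\mathcal C)$;
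- (b) for each $x_1$, some causal input gives $\mathbb E\|x_k\|^2\to0$;
- (c) $\lambda_{\mathcal C}(A^T,\mathbf V^T)\to0$ as $T\to\infty$.

*Proof:* See Appendix.

A *quotient* of $(\Phi,\mathbf V)$ is a pair $(\bar\Phi,L\mathbf V)$, where $L:\mathbb R^d\to\mathbb R^e$ is onto, $e\ge1$, and $L\Phi=\bar\Phi L$. Define

$$\mu_q(\Phi,\mathbf V)=\max_{\text{quotients}}\big((\det\bar\Phi)^2\,q^{|L\mathbf V|}\big)^{1/e}.$$

The maximum exists because only finitely many values occur.

*Proposition 2:* Let $\lambda=\lambda_{\mathcal C}(\Phi,\mathbf V)$ and $q\in(0,1]$.

- (a) There is a nonzero $X\succeq0$ with $\Psi(X)\succeq\lambda X$.
- (b) If $\Delta_{\mathcal C}\le\Delta_q$ on all schedules, then $\lambda\le\mu_q(\Phi,\mathbf V)$.
- (c) If $\Delta_{\mathcal C}\ge\Delta_q$ on all schedules, then $\lambda\ge\mu_q(\Phi,\mathbf V)$.

In particular, $\lambda_q=\mu_q$ for the Bernoulli channel.

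*Proof:* See Appendix.

*Proposition 3:* For each $(\Phi,\mathbf V)$ there are time-invariant plants $(A_t,B_t)$, $t\ge1$, with the following property for every channel $\mathcal C$. If $\lambda_{\mathcal C}(\Phi,\mathbf V)<1$, then $(A_t,B_t)\in\mathcal S(\mathcal C)$ for all large $t$. If $\lambda_{\mathcal C}(\Phi,\mathbf V)>1$, then $(A_t,B_t)\notin\mathcal S(\mathcal C)$ for all large $t$.

*Proof:* See Appendix.

**Theorem 1:** *For an ergodic finite-state channel $\mathcal C$, let*

$$q^+(\mathcal C)=\sup_{|\mathbf V|\ge1}\Delta_{\mathcal C}(\mathbf V)^{1/|\mathbf V|},\qquad q^-(\mathcal C)=\inf_{|\mathbf V|\ge1}\Delta_{\mathcal C}(\mathbf V)^{1/|\mathbf V|}, \tag{7}$$

*where schedules have arbitrary length and dimension. A probability $q\in(0,1]$ is safe if and only if $q\ge q^+(\mathcal C)$. It is optimistic if and only if $q\le q^-(\mathcal C)$.*

*Proof:* See Appendix.

For $d=1$, the value $\Delta_{\mathcal C}(\mathbf V)$ is the probability that all slots with $V_k\ne0$ are lost. Hence the mean packet error rate and the exponential rate of long bursts both lie in $[q^-,q^+]$. Section V shows that such probabilities alone can underestimate $q^+$.

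**Nonlocal games.** We describe a game by a partition of $\{1,\dots,n\}$ into sets $\Omega_\alpha$, the answers to question $\alpha$, and by rational weights $c_{ij}\ge0$. The weight $c_{ij}$ is the probability of the corresponding pair of questions if the answers $i,j$ win, and is zero otherwise.

We use $\mathrm{MIP}^*=\mathrm{RE}$ [14] in its synchronous form; see [15, Theorems 3.4 and 3.7] and [16, Theorem 3.2]. *From a Turing machine $\mathsf M$ one can compute a game with the following properties.*

- **(G1)** *If $\mathsf M$ halts, there are projections $F_i$ on some $\mathbb R^d$ with $\sum_{i\in\Omega_\alpha}F_i=I$ for all $\alpha$ and $\sum_{i,j}c_{ij}\operatorname{tr}(F_iF_j)\ge\frac78d$.*
- **(G2)** *If $\mathsf M$ does not halt, then $\sum_{i,j}c_{ij}\operatorname{tr}(Z'P_iZP_j)\le\frac12\operatorname{tr}(Z'Z)$ for all square matrices $Z$ and all $P_i\succeq0$ with $\sum_{i\in\Omega_\alpha}P_i=I$ for all $\alpha$.*

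Property (G1) holds because the synchronous value is $1$. That value is approached by normalized matrix traces, and complex matrices become real by doubling the dimension. Property (G2) is the bound $\frac12$ on the entangled value, applied to the state $\operatorname{vec}(Z)/\|Z\|_F$.

To connect games with losses, fix a rational $q\in(0,1)$. Let $\beta$ be the law on $\{0,1\}^T$ of independent bits equal to $0$ with probability $q$. For projections $E_1,\dots,E_T$, a word $w\in\{0,1\}^T$ and a function $h$ on words, put

$$D_k^0=E_k+\sqrt q\,(I-E_k),\qquad D_k^1=\sqrt{\bar q}\,(I-E_k),$$

$$D_w=D_T^{w_T}\cdots D_1^{w_1},\qquad H_h=\sum_wh(w)\,D_w'D_w. \tag{8}$$

The matrix $H_h$ will be the first-order change of an optimal cost when $\beta$ is replaced by $(1+\kappa h)\beta$. For symmetric $X$, write

$$a=\sum_k\|[E_k,X]\|_F,\qquad b=\Big(\sum_k\|E_kX\|_F^2\Big)^{1/2}.$$

*Proposition 4:* From $\mathsf M$ and $q$ one can compute $T=2n$, positive rationals $\gamma\le1$ and $C$, and a function $h:\{0,1\}^T\to\mathbb Q\cap[-1,1]$ with $\sum_w\beta(w)h(w)=0$, such that:

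- (a) if $\mathsf M$ does not halt, then $\operatorname{tr}(XH_hX)\le-\gamma b^2+Cab$ for all projections $E_k$ and all symmetric $X$, in every dimension;
- (b) if $\mathsf M$ halts, then there are projections $E_k$ on some $\mathbb R^d$ with $\sum_k\operatorname{rank}E_k=nd$ and $\operatorname{tr}H_h\ge\gamma d$.

*Proof:* See Appendix.

**Theorem 2:** *Let $q\in(0,1)$ and $\varepsilon>0$ be rational. From a Turing machine $\mathsf M$ one can compute a rational ergodic channel $\mathcal C$ and a rational $q_1\in(q,1)$ such that $|\Pr(\nu_k=0\mid\mathcal G_k)-q|\le\varepsilon$ always, and the following hold.*

- *(a) If $\mathsf M$ does not halt, then $q^+(\mathcal C)\le q$. Indeed, every $(A,B)\in\mathcal S(q)$ is stabilized over $\mathcal C$ by the mode-independent gain (3), for any solution $Y\succ0$ of (2).*
- *(b) If $\mathsf M$ halts, then $q^+(\mathcal C)>q_1$. Indeed, some plant in $\mathcal S(q_1)\subseteq\mathcal S(q)$ is not stabilized over $\mathcal C$ by any causal controller, even with instantaneous mode observations.*

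*Proof:* See Appendix.

*Corollary 1:* Consider rational ergodic channels with any number of states, and fix a rational $q\in(0,1)$.

- (a) Whether $q$ is safe is undecidable. This remains so if stabilizability over $\mathcal C$ is defined with mode-independent gains, or with instantaneous mode observations.
- (b) No algorithm takes $\mathcal C$ and a rational $\delta>0$ and returns $q^+(\mathcal C)$ within $\delta$.
- (c) No algorithm lists, for every $\mathcal C$, safe rational probabilities converging to $q^+(\mathcal C)$.
- (d) When $q$ is unsafe, the least order of a plant in $\mathcal S(q)\setminus\mathcal S(\mathcal C)$ has no upper bound computable from $\mathcal C$.

*Proof:* See Appendix.

The gap $q_1-q$ depends on $\mathsf M$. We make no claim about approximation to one fixed accuracy, or about a fixed number of channel states or inputs.

## V. NUMERICAL EXAMPLE

A small channel already shows why schedules of dimension $d>1$ are needed. Divide time into independent frames. With probability $0.99$, a frame has three slots and its delivery pattern is uniform on $\{111,100,010,001\}$. Otherwise it has one slot, lost with probability $\frac12$. Recording the frame type and the outcomes so far gives an ergodic channel with 12 states.

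The losses have probability $\frac12$ and are pairwise independent. Any $m$ given slots are all lost with probability at most $2^{-m}$. So the channel has the mean and the autocorrelation of the Bernoulli channel with $q=\frac12$, and no burst is more likely than under that model.

Consider the unstable oscillator

$$A=\sqrt{1.4}\begin{bmatrix}\cos\frac\pi3&-\sin\frac\pi3\\ \sin\frac\pi3&\cos\frac\pi3\end{bmatrix},\qquad B=\begin{bmatrix}1\\0\end{bmatrix}.$$

By the single-input criterion [1], [2], it belongs to $\mathcal S(q)$ whenever $1.96\,q<1$, for example at $q=0.51$.

In a three-slot frame starting from $x$, the inputs move the final state away from $A^3x$ along three lines that meet at $60^\circ$. Each slot is the only delivered one with probability $\frac14$. The squared distances from a point $y$ to the three lines sum to $\frac32\|y\|^2$. Under any controller, the frame therefore multiplies the expected squared norm by at least $\frac38\cdot1.4^3=1.029$. Since $0.99\cdot1.029>1$, runs of three-slot frames make the second moment unbounded. The plant is not stabilizable, and $q^+>0.51$.

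## APPENDIX

### A. Proof of Proposition 1

Clearly (a) implies (b). Let $\Psi_T$ be the map of $(A^T,\mathbf V^T)$. The least value of $\mathbb E\|x_{T+1}\|^2$ is $x_1'\Psi_T(I)x_1$. So (b) gives $\Psi_T(I)\to0$, and (c) follows.

Assume (c), and choose $T$ and $X\succ0$ with $\Psi_T(X)\preceq\frac12(\min_i\mathbf p_i)X$. The linear minimizer in (4) gives $\mathbb E(\|x_{T+1}\|_X^2\mid\theta_0=i)\le\frac12\|x_1\|_X^2$ for every $i$. Repeating it bounds $\sum_k\mathbb E(\|x_k\|^2+\|u_k\|^2)$ by a constant times $\|x_1\|^2$, from every channel state. The finite-horizon value matrices of this cost therefore increase to limits $X_i$, which satisfy

$$\|x\|_{X_i}^2=\min_u\Big\{\|x\|^2+\|u\|^2+\mathbb E\big(\|Ax+\nu_1Bu\|^2_{X_{\theta_1}}\mid\theta_0=i\big)\Big\}.$$

The minimizer has the form $u=K_ix$. Under these gains, $\mathbb E\|x_k\|^2_{X_{\theta_{k-1}}}$ decreases by at least $\mathbb E\|x_k\|^2$ at each step. This proves (a). ∎

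### B. Proof of Proposition 2

(a) We use a standard perturbation argument of nonlinear Perron–Frobenius theory [17]. For $\delta>0$, apply Brouwer's theorem on $\{X\succeq0:\operatorname{tr}X=1\}$ to the map $X\mapsto\Psi(X+\delta I)+\delta I$, normalized by its trace. This gives

$$\Psi(X_\delta+\delta I)+\delta I=\lambda_\delta X_\delta .$$

Then $X_\delta\succ0$ and $\Psi(X_\delta)\preceq\lambda_\delta X_\delta$, so $\lambda_\delta\ge\lambda$. By upper semicontinuity, any limit point $X$ as $\delta\to0$ satisfies $\Psi(X)\succeq\lambda X$.

(b) Assume $\lambda>0$. Write the matrix in (a) as $L'L$, with $L$ onto $\mathbb R^e$. By (5),

$$\lambda L'L\preceq(L\Phi)'\,\mathcal R_{L\mathbf V}(I)\,L\Phi .$$

Hence $\ker L\Phi\subseteq\ker L$. Since $L\Phi$ has rank at most $e$, the kernels are equal, and $L\Phi=\bar\Phi L$ for some $\bar\Phi$. Thus $\lambda I\preceq\bar\Phi'\mathcal R_{L\mathbf V}(I)\bar\Phi$. Taking determinants gives $\lambda^e\le(\det\bar\Phi)^2q^{|L\mathbf V|}$.

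(c) Suppose $\Psi(X)\preceq sX$ with $X\succ0$, and take any quotient. The matrix $\bar X=(LX^{-1}L')^{-1}$ is the largest one with $L'\bar XL\preceq X$. By (5) and monotonicity,

$$L'\bar\Phi'\mathcal R_{L\mathbf V}(\bar X)\bar\Phi L=\Psi(L'\bar XL)\preceq sX .$$

So $\bar\Phi'\mathcal R_{L\mathbf V}(\bar X)\bar\Phi\preceq s\bar X$. By (5) again,

$$\det\mathcal R_{L\mathbf V}(\bar X)=\Delta_{\mathcal C}(\bar X^{1/2}L\mathbf V)\det\bar X\ge q^{|L\mathbf V|}\det\bar X.$$

Therefore $s^e\ge(\det\bar\Phi)^2q^{|L\mathbf V|}$. ∎

### C. Proof of Proposition 3

The state of $(A_t,B_t)$ consists of registers $z^0,\dots,z^{t+T-1}\in\mathbb R^d$, with superscripts taken modulo $t+T$. Its input is $(v^1,\dots,v^T)\in V_1\times\dots\times V_T$, and

$$z^1_{k+1}=\Phi z^0_k,\qquad z^{j+1}_{k+1}=z^j_k\ \ (1\le j<t),\qquad z^{t+j}_{k+1}=z^{t+j-1}_k+\nu_kv^j_k\ \ (1\le j\le T).$$

The contents of the registers circulate without interacting, and at each time they use different input components. It suffices to follow one of them. Let $y_r$ be its value at the time $k_r$ of its $r$-th visit to register $0$. It is multiplied by $\Phi$, receives no input for $t$ slots, and then passes through the schedule.

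Fix $\delta>0$. For large $t$, the law of $\theta_{k_r+t-1}$ given $\mathcal G_{k_r}$ lies entrywise between $(1-\delta)\mathbf p$ and $(1+\delta)\mathbf p$. The minimum in (4) is the $\mathbf p$-average of the minima conditional on $\theta_0$. By the Markov property, the least value of $\mathbb E(\|y_{r+1}\|_X^2\mid\mathcal G_{k_r})$ thus lies between $(1-\delta)y_r'\Psi(X)y_r$ and $(1+\delta)y_r'\Psi(X)y_r$.

If $\lambda_{\mathcal C}<1$, choose $X\succ0$ and $\delta$ with $(1+\delta)\Psi(X)\prec X$. The linear minimizers make $\mathbb E\|y_r\|^2$ decay geometrically, and likewise the second moments between visits. Proposition 1 applies.

If $\lambda_{\mathcal C}>1$, take $X$ from Proposition 2(a) and $\delta$ with $(1-\delta)\lambda_{\mathcal C}>1$. From an initial value outside $\ker X$, the quantity $\mathbb E\|y_r\|_X^2$ grows geometrically under every causal input. ∎

### D. Proof of Theorem 1

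If $q\ge q^+$, then (6) and Proposition 2 give $\lambda_{\mathcal C}\le\mu_q=\lambda_q$ for all pairs. By Proposition 1, $q$ is safe. In the same way, $q\le q^-$ gives $\lambda_q\le\lambda_{\mathcal C}$, so $q$ is optimistic.

Suppose $q>q^-$. Take $\mathbf V$ such that $R=\mathcal R_{\mathbf V}(I)$ has $\det R<q^{|\mathbf V|}$, and let $\Phi=(R+\delta I)^{-1/2}$ with $\delta>0$ small. Then $\Psi(I)\prec I$ and $(\det\Phi)^2q^{|\mathbf V|}>1$. Hence $\lambda_{\mathcal C}<1<\mu_q=\lambda_q$. By Proposition 3, $q$ is not optimistic.

Suppose $q<q^+$. Take $\mathbf V$ with $\det R>q^{|\mathbf V|}$. Let $\Phi=\alpha R^{-1/2}$, with $\alpha>1$ so close to $1$ that $(\det\Phi)^2q^{|\mathbf V|}<1$. Then $\Psi(I)=\alpha^2I$. As in the construction of Harder–Narasimhan filtrations, we pass to a minimal subspace. For a $\Phi$-invariant subspace $W$, put

$$m(W)=(\det\Phi|_W)^2\,q^{\sum_k\dim(V_k\cap W)},\qquad m(\{0\})=1 .$$

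Choose $W$ of least dimension with $m(W)<1$, and consider the pair $(\Phi|_W,(V_k\cap W)_k)$.

For a quotient of this pair with kernel $W_0\subsetneq W$, the quantity inside the root in $\mu_q$ equals $m(W)/m(W_0)$. It is less than $1$, because $m(W_0)\ge1$. So the pair has $\lambda_q=\mu_q<1$.

Restricting the inputs cannot lower the cost, so the map of this pair over $\mathcal C$ satisfies $\Psi_W(I)\succeq\alpha^2I$. If $\Psi_W(X)\preceq sX$, with $X\succ0$ scaled to have least eigenvalue $1$, then $\alpha^2I\preceq\Psi_W(I)\preceq sX$ and $s\ge\alpha^2$. So the pair has $\lambda_{\mathcal C}>1$. By Proposition 3, $q$ is not safe. ∎

### E. Proof of Proposition 4

Give each answer $i$ two consecutive slots, called partners, and write

$$F_i=E_{2i-1},\qquad G_i=E_{2i},\qquad S_i=F_i+G_i,\qquad S=S_1 .$$

We work with noncommutative polynomials in the idempotents $E_k$, with real algebraic coefficients. Consider three sets of relations:

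- $R_1$ contains all $F_iG_i$ and $G_iF_i$;
- $R_2$ contains all $S_i-S_{i+1}$;
- $R_3$ contains all $S-\sum_{i\in\Omega_\alpha}F_i$, and all $F_iF_j$ with $i\ne j$ in the same $\Omega_\alpha$.

Write $f\equiv_lg$ if $f-g$ lies in the two-sided ideal generated by $R_1,\dots,R_l$, which is the zero ideal for $l=0$. Write $f\sim_lg$ if this holds up to a sum of commutators. As is usual in reductions between games [16], we penalize violations by sums of squares:

$$\Sigma_l=\sum_{r\in R_l}r'r,\qquad \varphi(f)=\operatorname{tr}(XfX),\qquad e_l=\varphi(\Sigma_l)^{1/2} .$$

Thus $\|rX\|_F\le e_l$ for $r\in R_l$. Below, the constants in $O(\cdot)$ are computable from the game and $q$. They do not depend on the dimension, the projections or $X$.

*Step 1: estimates.* For a fixed polynomial $f$, the Leibniz rule gives $\|[f,X]\|_F=O(a)$. If $f$ has no constant term, then $\|fX\|_F$ and $\|Xf\|_F$ are $O(b)$. Now

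$$\operatorname{tr}(XfXg)-\varphi(fg)=\operatorname{tr}(Xf[X,g]),$$

and the constant term of $f$ contributes zero to the right side. Since $\operatorname{tr}(XfXg)$ is symmetric in $f$ and $g$,

$$\operatorname{tr}(XfXg)=\varphi(fg)+O(ab),\qquad \varphi([f,g])=O(ab). \tag{9}$$

We claim that

$$f\sim_lg\ \Longrightarrow\ \varphi(f)=\varphi(g)+O\big(b(a+e_1+\dots+e_l)\big). \tag{10}$$

Up to commutators, $f-g$ is a sum of terms $ur$ with $r\in R_j$ and $j\le l$. If $u$ has no constant term, then $|\varphi(ur)|\le\|Xu\|_F\|rX\|_F=O(be_j)$.

Constant multipliers can be removed. A relation that is a product of two projections is unchanged when multiplied on the left by its first factor. Every other relation has the form $r=u-v$, where $u$ and $v$ are sums of projections and $u^2-u$, $v^2-v$ are sums of product relations of no higher level. For these,

$$r\sim_0ur+vr-(u^2-u)+(v^2-v).$$

This proves (10). Its constant is computable, because an explicit expression for $f-g$ can be found by exhaustive search.

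*Step 2: polynomials that the losses can express.* Call $f$ *$l$-realizable* if $f\sim_lH_h$ for some rational-valued $h$. Such polynomials form a vector space over $\mathbb Q$. Define

$$\mathcal B_k(X)=D_k^0XD_k^0+D_k^1XD_k^1,\qquad \mathcal N_k(X)=D_k^0XD_k^0-\tfrac q{\bar q}D_k^1XD_k^1 .$$

With respect to $\operatorname{im}E_k\oplus\ker E_k$, these maps multiply the four blocks of $X$ by the entries of

$$\begin{bmatrix}1&\sqrt q\\ \sqrt q&1\end{bmatrix}\quad\text{and}\quad\begin{bmatrix}1&\sqrt q\\ \sqrt q&0\end{bmatrix}, \tag{11}$$

respectively. Hence $\mathcal B_k(I)=I$, $\mathcal N_k(I)=E_k$, and

$$\mathcal B_k(f)\sim_0f,\qquad \mathcal N_k(f)\sim_0E_kf,\qquad f\,\mathcal B_k(g)\sim_0\mathcal B_k(f)\,g .$$

Let $\chi_k(w)=1-w_k/\bar q$. If $h$ is a product of distinct $\chi_k$, then $H_h$ is obtained from $I$ by applying, for $k=T,\dots,1$, the map $\mathcal N_k$ if $\chi_k$ is a factor and $\mathcal B_k$ otherwise. So $H_1=I$, $H_{\chi_k}\sim_0E_k$, and for $j<k$,

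$$H_{\chi_j\chi_k}\sim_0E_j\;\mathcal B_{j+1}\circ\dots\circ\mathcal B_{k-1}(E_k).$$

It follows that $I$, $E_k$ and $F_iG_i$ are $0$-realizable.

If $j$ and $k$ lie in neighboring pairs, the only possible slots between them are their partners. Modulo $R_1$, the map $\mathcal B$ of a slot fixes the projection of its partner. Moving $\mathcal B_{j+1}$ onto $E_j$ when $j+1$ is the partner of $j$, we find that $E_jE_k$ is $1$-realizable.

For distant pairs we use the fact that two partner losses cancel, as in the reversal of a weak measurement [18]. Modulo $R_1$ and $R_2$, the element $S$ is a central idempotent with $SE_k=E_k$, and

$$D^0_{2i}D^0_{2i-1}\equiv_2\sqrt q\,S+q(I-S),\qquad D^1_{2i}D^0_{2i-1}\equiv_2\sqrt{\bar q}\,\big(F_i+\sqrt q\,(I-S)\big).$$

Let $w$ have ones exactly at $2i$ and $2j$, where $i<j$. Then

$$D_w'D_w\equiv_2\bar q^{\,2}q^{n-2}\big(F_iF_jF_i+q^n(I-S)\big).$$

Since $F_iF_jF_i\sim_0F_iF_j$, every $F_iF_j$ is $2$-realizable.

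Put $\Pi=\sum_{i,j}c_{ij}F_iF_j$. Expanding the $\Sigma_l$ and using the three facts just proved, we compute rational functions $h_0,\dots,h_3$ with

$$H_{h_0}\sim_2\Pi-\tfrac34S,\qquad H_{h_l}\sim_{l-1}\Sigma_l\quad(l=1,2,3). \tag{12}$$

Substituting the scalar $0$ for every $E_k$ annihilates all relations and commutators, and turns $D_w'D_w$ into $\beta(w)$. So each $h_l$ has mean zero under $\beta$.

*Step 3: the non-halting case.* For $i\in\Omega_\alpha$, let $U_i$ be the product of the factors $I-F_j$ with $j\in\Omega_\alpha$ and $j<i$, in decreasing order of $j$. Put $P_i=U_i'F_iU_i$, except that $P_i=U_i'U_i$ for the largest $i\in\Omega_\alpha$. For arbitrary projections, these matrices are positive semidefinite and their sum over $\Omega_\alpha$ telescopes to $I$. Also $SP_i\equiv_3F_i$.

Apply (G2) with $Z=SX$. By (9) and (10),

$$\varphi(\Pi)\le\tfrac12\varphi(S)+O\big(b(a+e_1+e_2+e_3)\big).$$

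Moreover $b^2=\varphi(\sum_kE_k)$ and $\sum_kE_k\equiv_2nS$. Together with (12), this gives

$$\varphi(H_{h_0})\le-\frac{b^2}{4n}+C_0b(a+e_1+e_2+e_3),\qquad \varphi(H_{h_l})\ge e_l^2-C_0b\Big(a+\sum_{j<l}e_j\Big).$$

The positive integer $C_0$ can be computed without knowing whether $\mathsf M$ halts. For $l=3,2,1$ in turn, set

$$L_l=8nC_0^2\Big(1+\sum_{j>l}L_j\Big)^2,$$

and let $h=h_0-\sum_lL_lh_l$. In the resulting bound for $\varphi(H_h)$, the terms containing $e_l$ are

$$C_0\Big(1+\sum_{j>l}L_j\Big)be_l-L_le_l^2\le\frac{b^2}{32n}.$$

Therefore $\varphi(H_h)\le-b^2/(8n)+O(ab)$.

*Step 4: the halting case.* Take the $F_i$ from (G1) and $G_i=I-F_i$. All relations vanish, and the ranks sum to $nd$. By (12), $\operatorname{tr}H_h=\operatorname{tr}\Pi-\frac34d\ge d/8$.

Dividing $h$ by an integer $L\ge\max(1,\max|h|)$ proves both assertions, with $\gamma=1/(8nL)$. ∎

### F. Proof of Theorem 2

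Take $T=2n$, $h$ and $\gamma$ from Proposition 4. Let $\kappa>0$ be rational with $\kappa\le\min(\gamma/10,\varepsilon/3,\bar q)$. One further computable upper bound on $\kappa$ is imposed below. Set

$$\eta=\kappa\gamma/8,\qquad q_1=q\Big(1+\frac{\kappa\gamma}{4n}\Big)<1 .$$

*The channel.* Time is divided into independent frames. With probability $1-\eta$ a frame is *long*: it has $T$ slots, and its delivery pattern has law $(1+\kappa h)\beta$. Otherwise it is *short*: it has one slot, lost with probability $q$.

The state $\theta_k$ records the type of the current frame and its outcomes up to and including slot $k$. This chain is rational and irreducible, and short frames make it aperiodic. Every conditional loss probability lies between $q\frac{1-\kappa}{1+\kappa}$ and $q\frac{1+\kappa}{1-\kappa}$, hence within $\varepsilon$ of $q$.

*(a) Suppose that $\mathsf M$ does not halt.* For arbitrary projections $E_k$, consider

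$$\mathcal L(X)=\sum_w(1+\kappa h(w))D_w'XD_w=\mathcal B(X)+\kappa\mathcal H(X),\qquad \mathcal B=\mathcal B_1\circ\dots\circ\mathcal B_T .$$

We first show that $\mathcal L$ does not increase the Frobenius norm of symmetric matrices.

Put $X_T=X$, $X_{k-1}=\mathcal B_k(X_k)$ and $d_k=\|[E_k,X_k]\|_F$. By (11),

$$\|X_k\|_F^2-\|X_{k-1}\|_F^2=\bar q\,d_k^2,\qquad \|X_k-X_{k-1}\|_F\le d_k .$$

Thus $\|[E_k,X]\|_F\le d_k+\|X-X_k\|_F\le\sum_jd_j$, and $a^2\le T^3\sum_jd_j^2$. Each $\mathcal B_k$ is also a contraction that moves $X$ by at most $\|[E_k,X]\|_F$. Consequently

$$\|\mathcal B(X)\|_F^2\le\|X\|_F^2-\bar q\,T^{-3}a^2,\qquad \|\mathcal B(X)-X\|_F\le a .$$

Next, $\|\mathcal H(X)-H_hX\|_F=O(a)$. The polynomial $H_h$ has no constant term and $a=O(b)$, so $\|\mathcal H(X)\|_F=O(b)$. By (9) and Proposition 4(a),

$$\operatorname{tr}(X\mathcal H(X))=\varphi(H_h)+O(ab)\le-\gamma b^2+O(ab).$$

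Expanding the square gives, for a computable $C_1>0$,

$$\|\mathcal L(X)\|_F^2\le\|X\|_F^2-\bar q\,T^{-3}a^2-2\kappa\gamma b^2+C_1(\kappa ab+\kappa^2b^2).$$

We require $\kappa\le\min\big(\gamma/C_1,\ 4\gamma\bar q/(T^3C_1^2)\big)$. Then, in every dimension,

$$\|\mathcal L(X)\|_F\le\|X\|_F. \tag{13}$$

Now let $(A,B)\in\mathcal S(q)$, and use coordinates in which the solution of (2) is $Y=I$. Let $E$ be the projection onto $\operatorname{im}B$, and form $D^0,D^1$ from $E$. Under (3), the closed-loop matrix is $(I-\nu_kE)A$. Inequality (2) says that

$$(\sqrt q\,E+I-E)A=\varrho U$$

for some $\varrho\in(0,1)$ and some contraction $U$. Hence $\sqrt q\,A=\varrho D^0U$ and $\sqrt{\bar q}\,(I-E)A=\varrho D^1U$. The transition matrix $\Gamma$ of a long frame therefore satisfies

$$\mathbb E(\Gamma'X\Gamma)=\varrho^{2T}\sum_w(1+\kappa h(w))M_w'XM_w,\qquad M_w=D^{w_T}U\cdots D^{w_1}U. \tag{14}$$

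We remove $U$ by the classical Halmos dilation. Take $T+1$ copies of the state space, numbered $0,\dots,T$, and let $\iota$ be the inclusion of copy $0$. Let $O_k$ act on copies $0$ and $k$ by the orthogonal matrix

$$\begin{bmatrix}U&(I-UU')^{1/2}\\(I-U'U)^{1/2}&-U'\end{bmatrix},$$

and as the identity elsewhere. Put $Q_k=O_k\cdots O_1$ and $E_k=Q_k'\iota E\iota'Q_k$.

For these projections, $Q_TD_w=\tilde D^{w_T}O_T\cdots\tilde D^{w_1}O_1$, where $\tilde D^0,\tilde D^1$ are formed from $\iota E\iota'$ and are block diagonal. For a vector starting in copy $0$, copy $k$ is still zero when $O_k$ acts. Hence $M_w=\iota'Q_TD_w\iota$, and the sum in (14) equals $\iota'\mathcal L(Q_T'\iota X\iota'Q_T)\iota$. By (13),

$$\|\mathbb E(\Gamma'X\Gamma)\|_F\le\varrho^2\|X\|_F .$$

By (11), the same bound holds for a short frame. Frames are independent, so the second moment of the state after $j$ frames is at most a constant times $\varrho^{2j}$. Frames have at most $T$ slots, and thus $\sum_k\mathbb E\|x_k\|^2<\infty$. So $q$ is safe, and $q^+(\mathcal C)\le q$ by Theorem 1.

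*(b) Suppose that $\mathsf M$ halts.* Take the projections of Proposition 4(b). Over one long frame, consider

$$y_k=\Xi_ky_{k-1}+\nu_ku_k,\qquad \Xi_k=q^{-1/2}E_k+I-E_k,\qquad u_k\in\operatorname{im}E_k .$$

Then $y_T=\Xi y_0+\sum_k\nu_kv_k$, where $\Xi=\Xi_T\cdots\Xi_1$ and $v_k\in V_k=\Xi_T\cdots\Xi_{k+1}\operatorname{im}E_k$. Here $|\mathbf V|=nd$ and $(\det\Xi)^2=q^{-nd}$.

Under the law $\beta$, every causal input satisfies

$$\mathbb E_\beta\|y_k\|^2=\mathbb E_\beta\|y_{k-1}\|^2+\bar q\,\mathbb E_\beta\|q^{-1/2}E_ky_{k-1}+u_k\|^2 .$$

So the optimal terminal state is $y^\circ(w)=D_wy_0/\sqrt{\beta(w)}$, with $\mathbb E_\beta\|y^\circ\|^2=\|y_0\|^2$. The attainable terminal states form an affine space. Each of them is therefore $y^\circ+z$ with $\mathbb E_\beta(z'y^\circ)=0$.

Write $\zeta^2=\mathbb E_\beta\|z\|^2$. Under the law $(1+\kappa h)\beta$, the cost of $y^\circ+z$ is at least

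$$y_0'(I+\kappa H_h)y_0-2\kappa\|y_0\|\zeta+(1-\kappa)\zeta^2\ \ge\ y_0'\big((1-2\kappa^2)I+\kappa H_h\big)y_0 .$$

Let $R$ be the value matrix of (4) for one long frame, with schedule $\mathbf V$ and $X=I$. We have shown that $\Xi'R\,\Xi\succeq(1-2\kappa^2)I+\kappa H_h$. Since $H_1=I$ and $|h|\le1$, we also have $-I\preceq H_h\preceq I$. Using $\ln(1+s)\ge s-s^2$ for $|s|\le\frac12$,

$$\ln\frac{\det R}{q^{nd}}\ge\kappa\operatorname{tr}H_h-5\kappa^2d\ge\frac{\kappa\gamma d}{2}. \tag{15}$$

It remains to chain frames. Put $Z_0=I$ and $Z_{j+1}=Z_j^{1/2}RZ_j^{1/2}$. By (5), $Z_{j+1}$ is the value matrix of a long frame with schedule $Z_j^{-1/2}\mathbf V$ and terminal weight $Z_j$. Let $\mathbf V_J$ be the concatenation of $Z_{J-1}^{-1/2}\mathbf V,\dots,Z_0^{-1/2}\mathbf V$.

Consider the event that slot $1$ opens a frame and the first $J$ frames are long. It has probability $c(1-\eta)^J$, with $c>0$ independent of $J$. Given this event, the patterns are independent of each other and of the past. Dynamic programming gives $\mathcal R_{\mathbf V_J}(I)\succeq c(1-\eta)^JZ_J$, and so

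$$\Delta_{\mathcal C}(\mathbf V_J)\ge c^d(1-\eta)^{Jd}(\det R)^J .$$

Take the root of order $|\mathbf V_J|=Jnd$ and let $J\to\infty$. By (15) and $\ln(1-\eta)\ge-2\eta$,

$$q^+(\mathcal C)\ge q\,e^{\kappa\gamma/(4n)}>q_1 .$$

The same bound holds with instantaneous observation. On the event considered, $\theta_k$ reveals only $\nu_k$ in addition, and only the input chosen for $\nu_k=1$ affects the state. Theorem 1 and Proposition 1, applied to the instantaneous version of $\mathcal C$, now provide the required plant. Finally, $\mathcal S(q_1)\subseteq\mathcal S(q)$ by Theorem 1 and (6). ∎

### G. Proof of Corollary 1

By Theorem 2, in each of the three variants $q$ is safe exactly when $\mathsf M$ does not halt. This proves (a). An approximation of $q^+$ within $(q_1-q)/3$ would also decide halting, which proves (b).

For (c), run $\mathsf M$ while listing the safe probabilities. Either $\mathsf M$ halts or a probability below $q_1$ appears, and not both. This would decide halting.

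For (d), observe that a plant needs no more inputs than states, and that stabilizability is expressed by Lyapunov inequalities [5, Propositions 3 and 4]. The existence of a plant of given order in $\mathcal S(q)\setminus\mathcal S(\mathcal C)$ is thus a first-order sentence about the real numbers, which is decidable by Tarski's theorem. A computable bound on the order would then contradict (a). ∎
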